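# A Variational Framework for Subadditivity of Information Beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ferromagnetic Ising model on a tree, the information that a set of spins carries about another spin is at most the sum of what its members carry separately. Evans, Kenyon, Peres and Schulman proved this in 2000 and asked whether it holds on other graphs. We show that *it holds on every finite graph*, for both Shannon information and χ²-information.

We then study the version of the question for spin synchronization with asymmetric channels, which Abbe and Boix-Adserà resolved for series-parallel graphs. We prove their inequality on every graph when the skewness of the channels is small relative to the total signal at a vertex. We obtain the sharp Kesten–Stigum bound on every graph for skewness up to 1/8. For unrestricted channels this second version remains open, but we lower the known worst-case loss per edge from 2 to 1.458.

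For synchronization, we use the representation of χ²-information as a maximum of expected quadratics, which Lowy et al. used to train fair classifiers with small minibatches.

## 1 Introduction

Many impossibility results in statistical inference show that a large number of weak observations cannot add up to a strong one. Mutual information is not subadditive in general, so such results depend on the structure of the model. Evans et al. (2000) proved that the zero-field ferromagnetic Ising model on a tree satisfies

$$I(\sigma_v;\sigma_T)\le\sum_{w\in T}I(\sigma_v;\sigma_w)\tag{1}$$

for every vertex $v$ and vertex set $T$. This gives the exact reconstruction threshold on trees, known as the Kesten–Stigum threshold. They asked whether (1) extends to graphs with cycles.

Abbe and Boix-Adserà (2019) considered a second version of the question. In *spin synchronization*, the spins are independent and each edge reports a noisy observation of the product of its endpoints. They asked whether the χ²-information between two spins is at most the sum, over all paths joining them, of the information carried by each path alone. The difficult case is that of asymmetric channels, which includes the stochastic block model.

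**Measuring dependence.** We work mainly with χ²-information, also called exponential Rényi mutual information (ERMI). Lowy et al. (2022) used it as a fairness regularizer. They wrote it as a maximum, over an auxiliary variable, of an objective that is linear in the distribution. Such an objective can be estimated without bias from a single sample. The same linearity allows us to replace the hidden spin by any unbiased surrogate. We construct a surrogate from a percolation process whose "probabilities" may be negative.

**Related work & contributions.** For symmetric channels, Abbe and Boix-Adserà (2020) bounded information by a connection probability in bond percolation. This implies subadditivity over paths. Polyanskiy and Wu (2020) proved a percolation bound for all channels. It uses the contraction coefficient of each edge, which can be almost twice the edge's χ²-information. Their bound therefore misses the block model threshold of Mossel et al. (2015). Abbe and Boix-Adserà (2019) removed this loss on series-parallel graphs. Table 1 compares the subadditivity statements that these results give.

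| Reference | Model | All graphs | Asymmetric channels | Loss per edge |
|---|---|---|---|---|
| **Theorem 1** | ferromagnet | ✓ | n/a | none |
| Evans et al. (2000) | ferromagnet | ✗ (trees) | n/a | none |
| **Theorem 2** | synchronization | ✓ | small skewness | none |
| **Theorem 4** | synchronization | ✓ | ✓ | 1.458 |
| Abbe & Boix-Adserà (2019) | synchronization | ✗ (series-parallel) | ✓ | none |
| Abbe & Boix-Adserà (2020) | synchronization | ✓ | ✗ | none |
| Polyanskiy & Wu (2020) | synchronization | ✓ | ✓ | up to 2 |

*Table 1: Subadditivity bounds for binary spins.*

We make three contributions.

1. We answer the question of Evans et al. affirmatively (Theorem 1). Our inequality allows sets of spins on both sides, and arbitrary external fields on the left. An essential input is the correlation inequality of Ding et al. (2023).
2. We prove a percolation bound for arbitrary channels in which each edge is charged exactly its χ²-information, and asymmetry is charged to cycles (Proposition 2). For moderately skewed channels, this yields subadditivity over paths (Theorem 2) and the Kesten–Stigum bound (Theorem 3).
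3. For all graphs and all channels, we prove subadditivity over paths up to a factor $(3+2\sqrt2)/4$ per edge (Theorem 4).

## 2 Subadditivity and the Variational Form of ERMI

All graphs are finite and simple, all paths are self-avoiding, and all alphabets are finite. For edge weights $p_e$ and an edge set $H$, we write $p^H=\prod_{e\in H}p_e$.

**Definition 1 (ERMI).** For $X,Y$ with joint law $\mathbb P(x,y)$, let

$$D(X;Y)=\sum_{x,y}\frac{\mathbb P(x,y)^2}{\mathbb P(x)\mathbb P(y)}-1.$$

**Proposition 1 (Lowy et al., 2022).** *Let $\zeta$ be the one-hot encoding of $X$, with coordinate $x$ divided by $\sqrt{\mathbb P(x)}$. Then*

$$D(X;Y)=\max_W\ \mathbb E\big[2\langle W(Y),\zeta\rangle-\|W(Y)\|^2\big]-1.$$

Completing the square shows that the maximizer is $W(Y)=\mathbb E[\zeta\mid Y]$, and substitution gives the identity.

Now let $X\in\{\pm1\}$ have mean $\mu\in(-1,1)$. In a suitable orthonormal basis, $\zeta=(1,(X-\mu)/\sqrt{1-\mu^2})$. Hence

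$$\operatorname{Var}(X)\,D(X;Y)=\max_w\mathbb E\big[2w(Y)(X-\mu)-w(Y)^2\big]=\operatorname{Var}(X)-\mathbb E\operatorname{Var}(X\mid Y).\tag{2}$$

**Corollary 1.** *Let $X\in\{\pm1\}$ be nonconstant.*

*(a) If $D(X;Z\mid Y=y)\le\delta$ for all $y$, then $1-D(X;(Y,Z))\ge(1-\delta)(1-D(X;Y))$.*

*(b) If $\mathbb EX=0$ and $\mathbb E[w(Y)U]=\mathbb E[w(Y)X]$ for every $w$, then $D(X;Y)\le\mathbb EU^2$.*

For (a), apply (2) conditionally on $Y$. For (b), substitute $U$ for $X$ in the maximum and use $2wU-w^2\le U^2$.

### 2.1 Subadditivity for Ferromagnets on Every Graph

Fix a graph $G=(V,E)$ with couplings $J_e\ge0$. For a field $g\in\mathbb R^V$, the Ising measure on $\{\pm1\}^V$ is proportional to

$$\exp\Big(\sum_{xy\in E}J_{xy}\sigma_x\sigma_y+\sum_xg_x\sigma_x\Big).$$

Subscripts on $I$, $D$ and the expectation $\langle\cdot\rangle$ indicate the field.

**Theorem 1.** *For every field $g$, all disjoint $S,T\subseteq V$, and every $v\notin T$,*

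$$I_g(\sigma_S;\sigma_T)\le\sum_{x\in S}\sum_{w\in T}I_0(\sigma_x;\sigma_w),$$

$$D_g(\sigma_v;\sigma_T)\le1-\prod_{w\in T}\big(1-D_0(\sigma_v;\sigma_w)\big)\le\sum_{w\in T}D_0(\sigma_v;\sigma_w).$$

*In particular, (1) holds on every graph.*

The proof is in Appendix A. The inequality of Ding et al. shows that conditioning cannot raise the effective coupling of two spins above its zero-field value. This bounds their ERMI under every prior, and Corollary 1(a) gives the second claim. Integrating the ERMI bound over priors gives the first.

### 2.2 Subadditivity for Synchronization with Asymmetric Channels

Let $\sigma$ now be uniform on $\{\pm1\}^V$, and put $\sigma_e=\sigma_x\sigma_y$ for $e=xy$. Given $\sigma$, the observations $Y_e\sim q_e(\cdot\mid\sigma_e)$ are independent. Write

$$q_e(y\mid\pm1)=\bar q_e(y)\big(1\pm\theta_e(y)\big),$$

and let $\bar{\mathbb E}$ denote expectation under the product of the laws $\bar q_e$. Then $|\theta_e|\le1$ and $\bar{\mathbb E}\theta_e=0$.

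**Definition 2 (information and skewness of an edge).** Let

$$p_e=\bar{\mathbb E}\theta_e^2=D(\sigma_e;Y_e),\qquad s_e=\bar{\mathbb E}\theta_e^3,\qquad\gamma_e=\frac{|s_e|}{p_e(1-p_e)},$$

with $0/0=0$. Put $\gamma=\max_e\gamma_e$ and $\Lambda=\max_x\sum_{e\ni x}p_e$.

We always have $\gamma_e\le1$ (Appendix B), and symmetric channels have $\gamma_e=0$. The quantity of interest is

$$D_{uv}=D(\sigma_u\sigma_v;Y)=\mathbb E\big[\mathbb E[\sigma_u\sigma_v\mid Y]^2\big],$$

with $D_{uu}=1$. If $G$ is a single $u$–$v$ path $P$, then $D_{uv}=p^P$. The question of Abbe and Boix-Adserà is whether, in general,

$$D_{uv}\le\sum_{P:\,u\to v}p^P.\tag{3}$$

**Proposition 2 (percolation with cycles).** *Open each edge $e$ with probability $p_e$. In addition, open all edges of each cycle $C$ with probability $\min\{1,r_C\}$, where*

$$r_C=\prod_{e\in C}4\gamma_ep_e.$$

*Make all these choices independently. Then, for every graph and all channels, $D_{uv}\le\mathbb P(u\leftrightarrow v)$.*

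When $\gamma=0$, this is the two-point bound of Abbe and Boix-Adserà (2020). Our proof, in Appendix B, applies Corollary 1(b). The surrogate is $\sigma_u\sigma_v$ times a connection polynomial evaluated at the signed numbers $\theta_e\sigma_e$.

A cycle makes connections more likely, but it also causes the sum in (3) to count some connections twice. For small skewness the second effect is the larger.

**Theorem 2.** *If $\gamma\le\frac1{20(\Lambda+2)}$, then (3) holds for all $u\ne v$.*

A sum over paths is most useful when $\Lambda\le1$. In that regime $\gamma\le1/60$ suffices, whatever the size and degrees of the graph. To locate the threshold, we can allow more skewness.

**Theorem 3.** *Let $A$ be the symmetric matrix with entries $p_{xy}$ on edges and zero elsewhere. If $\gamma\le1/8$ and $\|A\|_{\rm op}<1$, then*

$$\big\|(D_{uv})_{u,v\in V}\big\|_{\rm op}\le\frac1{1-\|A\|_{\rm op}}.$$

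Our last result places no restriction on the channels.

**Theorem 4.** *Let $c_*=(3+2\sqrt2)/4<1.458$. For every graph, all channels and all $u\ne v$,*

$$D_{uv}\le\sum_{P:\,u\to v}c_*^{|P|}\,p^P.$$

Appendices C, D and E prove these three theorems.

## 3 Worked Examples

### 3.1 Two Communities on an Arbitrary Network

Take any host graph of maximum degree $\Delta$. Retain each edge with probability $a/\Delta$ if its endpoints agree, and with probability $b/\Delta$ otherwise. Put $d=(a+b)/2$ and $\varepsilon=|a-b|/(a+b)$, and assume $d\le\Delta/2$.

Up to a common sign, $\theta_e$ equals $\varepsilon$ with probability $d/\Delta$, and equals $-\varepsilon d/(\Delta-d)$ otherwise. Direct calculation gives

$$p_e=\frac{\varepsilon^2d}{\Delta-d},\qquad\gamma_e\le\varepsilon,\qquad\|A\|_{\rm op}\le\frac{\varepsilon^2d}{1-d/\Delta}.$$

Suppose $\varepsilon\le1/8$ and $\varepsilon^2d<1-d/\Delta$. By Theorem 3 and Cauchy–Schwarz, every estimator $\hat\sigma(Y)\in\{\pm1\}^V$ satisfies

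$$\mathbb E\Big(\frac{\hat\sigma\cdot\sigma}{|V|}\Big)^2\le\frac1{|V|^2}\sum_{u,v}\sqrt{D_{uv}}\le\big(|V|(1-\|A\|_{\rm op})\big)^{-1/2}.$$

As $\Delta\to\infty$, the condition becomes $(a-b)^2<2(a+b)$. This is sharp, because recovery is possible on the complete graph above this threshold (Massoulié, 2014). The bound of Polyanskiy and Wu requires the stronger condition $(\sqrt a-\sqrt b)^2<1$.

At the other extreme, take $b=0$ and $\Delta\to\infty$. Their bound excludes recovery on every host graph for $d<1/2$. Theorem 4 extends this to $d<0.686$.

### 3.2 The Cycle Term Cannot Be Dropped

Consider a triangle with edges $e=uv$, $e'$ and $e''$. Give each edge a Z-channel, in which $\theta=1$ with probability $p/(1+p)$ and $\theta=-p$ otherwise. Then $s=p(1-p)$. With $x=\theta_{e'}\theta_{e''}$ and $p_e\to0$,

$$D_{uv}=\bar{\mathbb E}\frac{(\theta_e+x)^2}{1+\theta_ex}=p_{e'}p_{e''}+p_e\big(1-p_{e'}p_{e''}+s_{e'}s_{e''}\big)+O(p_e^2).$$

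This exceeds the bond percolation probability by $p_es_{e'}s_{e''}+O(p_e^2)$.

### 3.3 The Role of Ferromagnetism

Inequality (1) fails for strong antiferromagnetic couplings on a triangle. In the limit, its left side is $1/3$ bit and its right side is less than $0.17$ bits.

Positive association alone is also insufficient. The conjunction of two independent fair bits has more than $0.81$ bits of information with the pair, but less than $0.32$ bits with each bit.

## 4 Discussion and Concluding Remarks

For ferromagnets, we used a chain rule and a two-spin formula, while the control on conditioning came from Ding et al. For synchronization, the variational form of ERMI replaced the posterior, whose partition function depends on the whole graph, by an explicit polynomial. The second moment of that polynomial shows that the asymmetry of the channels enters the bound only through cycles.

## Limitations

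Theorem 1 fully answers the question of Evans et al. We have not proved (3) for all channels. Theorems 2 and 3 restrict the skewness, and Theorem 4 loses a constant factor on each edge. We know of no counterexample to (3).

# Appendix

**Contents.** A: Theorem 1. B: Proposition 2. C: Theorem 2. D: Theorem 3. E: Theorem 4.

## A Proof of Theorem 1

We use Theorem 1.1 of Ding et al. (2023), in which an infinite field pins a spin.

> Let $g:V\to[-\infty,\infty]$ and $h:V\to[0,\infty]$ satisfy $\min\{|g_x|,h_x\}<\infty$ for all $x$. In a ferromagnetic Ising model, every vertex $v$ satisfies
> $$\langle\sigma_v\rangle_{g+h}-\langle\sigma_v\rangle_{g-h}\le\langle\sigma_v\rangle_h-\langle\sigma_v\rangle_{-h}.$$

Every strictly positive law on $\{\pm1\}^2$ is proportional to $e^{Jxy+ax+by}$ for a unique triple $(J,a,b)$. Fix $v\ne w$. In zero field, the triple of $(\sigma_v,\sigma_w)$ is $(J_0,0,0)$, where $\tanh J_0=\langle\sigma_v\sigma_w\rangle_0$.

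**Lemma 1.** *Under any field, and conditionally on any values of any other spins, the triple of $(\sigma_v,\sigma_w)$ satisfies $0\le J\le J_0$.*

*Proof.* The FKG inequality gives $J\ge0$. Represent the conditioning by infinite fields, and subtract $a$ from the field at $v$. The triple becomes $(J,0,b)$, so the mean of $\sigma_v$ given $\sigma_w=\pm1$ is $\pm\tanh J$. Apply the quoted inequality with $h=\infty$ at $w$ and $h=0$ elsewhere. It gives $2\tanh J\le2\tanh J_0$. ∎

The next lemma uses the known link between χ²-divergence and the curvature of mutual information in the prior (see Makur and Polyanskiy, 2018).

**Lemma 2.** *Among the laws with $0\le J\le J_0$, both $D(X;Y)$ and $I(X;Y)$ are largest at $(J_0,0,0)$.*

*Proof.* Every function of a binary $Y$ is affine. By (2), $D(X;Y)$ is therefore the squared correlation of $X$ and $Y$. Computing it gives

$$D(X;Y)=\frac{\sinh^22J}{(\cosh2J+\cosh2a)(\cosh2J+\cosh2b)}\le\psi(a):=\frac{\cosh2J_0-1}{\cosh2J_0+\cosh2a}.$$

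Equality holds when $J=J_0$ and $b=0$. The function $\psi$ is even and nonincreasing in $|a|$, which proves the claim for $D$.

Now fix $(J,b)$, which fixes the channel from $X$ to $Y$. The input mean is $m=\tanh\alpha$, where $\alpha=a+\tau$ and

$$\tau=\tfrac12\log\frac{\cosh(J+b)}{\cosh(J-b)}.$$

Let $I(m)$ be the mutual information in nats, and let $D(m)$ be the ERMI. Put $\delta_y=\frac12(\mathbb P(y\mid+)-\mathbb P(y\mid-))$. Then $I(\pm1)=0$ and

$$-I''(m)=\sum_y\frac{\delta_y^2}{\mathbb P(y)}=\frac{D(m)}{1-m^2}.$$

The Green function of $[-1,1]$ is $\Gamma(m,m')=\frac12(1+\min\{m,m'\})(1-\max\{m,m'\})$. Substituting $m'=\tanh\alpha$ gives

$$I(m)\le\int_{\mathbb R}\Gamma(m,\tanh\alpha)\,\psi(\alpha-\tau)\,d\alpha.\tag{4}$$

At the triple $(J_0,0,0)$ we have $m=\tau=0$, and (4) is an equality.

For $z>0$, the set $\{\alpha:\Gamma(m,\tanh\alpha)>z\}$ is empty unless $z<(1-m^2)/2$. In that case it is an interval of length

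$$\tfrac12\log\frac{(1-z)^2-m^2}{z^2}.$$

This interval is longest when $m=0$, and it is then centered at zero. Among intervals of a given length, the centered one maximizes the integral of $\psi$. Integrating over $z$ shows that the right side of (4) is largest at $m=\tau=0$. ∎

*Proof of Theorem 1.* Enumerate $S=\{x_i\}$ and $T=\{w_j\}$. Two applications of the chain rule give

$$I_g(\sigma_S;\sigma_T)=\sum_{i,j}I_g\big(\sigma_{x_i};\sigma_{w_j}\mid\sigma_{x_{<i}},\sigma_{w_{<j}}\big).$$

By Lemmas 1 and 2, each term is at most $I_0(\sigma_{x_i};\sigma_{w_j})$.

The same lemmas bound every conditional ERMI of $(\sigma_v,\sigma_{w_j})$ by $D_0(\sigma_v;\sigma_{w_j})$. Apply Corollary 1(a) once for each $j$ to get the product bound. This last step is the tensorization argument of Peyre (2010). ∎

## B Proof of Proposition 2

Fix $u\ne v$. We identify $\omega\in\{0,1\}^E$ with its set of open edges, and a function of $\omega$ with its multilinear extension. Let $t_e=\theta_e(Y_e)\sigma_e$ and $\nu_e=p_e(1-p_e)$. An edge set is *even* if every vertex has even degree in it.

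Sohn and Wein (2025) also bound estimation accuracy by a certificate that depends on the hidden variables. The idea of adding cycles to bond percolation recalls the coupling of Grimmett and Janson (2009).

**Lemma 3.** *If $F(\omega)=1$ whenever $\omega$ connects $u$ to $v$, then*

$$D_{uv}\le\mathbb EF(t)^2=\sum_{H\text{ even}}\ \sum_{R\subseteq E\setminus H}s^H\nu^R\big(\partial_{R\cup H}F(p)\big)^2.\tag{5}$$

*Proof.* The function $1-F(t)$ is a linear combination of the terms

$$h_\omega=\prod_{e\in\omega}t_e\prod_{e\notin\omega}(1-t_e),$$

where $\omega$ does not connect $u$ to $v$. Given $\sigma$, the density of $Y$ under $\bar{\mathbb E}$ is $\prod_e(1+t_e)$. So for every function $w$,

$$\mathbb E[w(Y)\sigma_u\sigma_vh_\omega]=\bar{\mathbb E}\Big[w(Y)\prod_{e\notin\omega}(1-\theta_e^2)\cdot2^{-|V|}\sum_\sigma\sigma_u\sigma_v\prod_{e\in\omega}t_e(1+t_e)\Big].$$

Flip all spins in the $\omega$-cluster of $u$. This preserves $t_e$ for $e\in\omega$ and negates $\sigma_u\sigma_v$, so the inner sum vanishes. Corollary 1(b) therefore applies with $U=\sigma_u\sigma_vF(t)$.

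Given $\sigma$, the variables $t_e$ are independent, with mean $p_e$ and variance $\nu_e+s_e\sigma_e$. In particular, $|s_e|\le\nu_e$. Expanding $F$ around $p$ gives

$$\mathbb E[F(t)^2\mid\sigma]=\sum_{S\subseteq E}\big(\partial_SF(p)\big)^2\prod_{e\in S}(\nu_e+s_e\sigma_e).$$

Finally, the mean of $\prod_{e\in H}\sigma_e$ is one if $H$ is even and zero otherwise. ∎

*Proof of Proposition 2.* Let the $\omega_e$ be independent Bernoulli($p_e$) variables. For each cycle $C$, draw an independent set $\xi_C\subseteq C$ as follows.

- If $r_C\le1$, let $\xi_C$ be a uniformly random subset of $C$ with probability $r_C$, and empty otherwise.
- If $r_C>1$, let $\xi_C=C$.

Let $f$ be the indicator of $u\leftrightarrow v$, and put

$$\Phi=f\Big(\omega\cup\bigcup_C\xi_C\Big),\qquad F(\omega)=\mathbb E_\xi\Phi.$$

Then $F$ satisfies the hypothesis of Lemma 3. Moreover, $\mathbb E\Phi^2=\mathbb E\Phi$ is at most the connection probability in the proposition. It suffices to bound (5) by $\mathbb E\Phi^2$, which we do by Bessel's inequality.

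*Operators.* Let $O_e$ act on functions by setting $\omega_e=1$, and let $\nabla_e=O_e-\mathrm{Id}=(1-\omega_e)\partial_e$. These operators commute, and $\nabla_eO_e=0$. Write $O_T$ and $\nabla_T$ for their products over $e\in T$, and let $\bar O_C=\mathbb E\,O_{\xi_C}$. Then

$$F=\Big(\prod_C\bar O_C\Big)f,\qquad\nabla_C\bar O_C=\mathbb P(\xi_C=\emptyset)\,\nabla_C.\tag{6}$$

For each even $H$, fix a partition $\mathcal C(H)$ of its edges into cycles. If one of these cycles has $r_C=0$, then $s^H=0$. If one has $r_C>1$, then (6) gives $\nabla_HF=0$, and hence $\partial_HF=0$. We may thus restrict (5) to terms with $\nu^R>0$ and $0<r_C\le1$ for all $C\in\mathcal C(H)$.

*An orthogonal system.* For such a cycle, define

$$\varphi_C(T)=\frac{(-1)^{|C\setminus T|}}{\mathbb P(\xi_C=T)},\qquad T\subseteq C.$$

Then $\varphi_C(\xi_C)$ has mean zero and second moment at most $4^{|C|}/r_C$. Also, $\mathbb E[\varphi_C(\xi_C)O_{\xi_C}]=\nabla_C$. Set

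$$Z_{H,R}=\prod_{e\in R}(\omega_e-p_e)\prod_{e\in H}(1-\omega_e)\prod_{C\in\mathcal C(H)}\varphi_C(\xi_C).$$

These variables are pairwise orthogonal. For different $H$, some $\varphi_C$ occurs in only one of the two. For equal $H$ and different $R$, the same is true of some factor $\omega_e-p_e$. Since $\gamma_ep_e=|s_e|/(1-p_e)$,

$$\mathbb EZ_{H,R}^2\le\nu^R\,\frac{\big((1-p)^H\big)^2}{|s^H|}.$$

*The coefficients.* Let $c_H=\prod_{C\in\mathcal C(H)}\mathbb P(\xi_C=\emptyset)$, which lies in $(0,1]$. By (6),

$$\mathbb E_\xi\Big[\Phi\prod_{C\in\mathcal C(H)}\varphi_C\Big]=\nabla_H\prod_{C\notin\mathcal C(H)}\bar O_Cf=c_H^{-1}\nabla_HF.$$

Averaging over $\omega$ gives

$$\mathbb E[\Phi Z_{H,R}]=c_H^{-1}\nu^R(1-p)^H\,\partial_{R\cup H}F(p).$$

Hence $\mathbb E[\Phi Z_{H,R}]^2/\mathbb EZ_{H,R}^2$ is at least the absolute value of the $(H,R)$ term of (5). By Bessel's inequality, these ratios sum to at most $\mathbb E\Phi^2$. ∎

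## C Proof of Theorem 2

We use Janson's inequality (Alon and Spencer, 2016, Chapter 8).

> Select the elements of a finite set independently, and let $\mathcal A_i$ be the event that all elements of a subset $S_i$ are selected. The probability that no $\mathcal A_i$ occurs is at most
> $$\exp\Big(-\sum_i\mathbb P(\mathcal A_i)+\sum_{i<j:\ S_i\cap S_j\ne\emptyset}\mathbb P(\mathcal A_i\cap\mathcal A_j)\Big).$$

Work in the percolation model of Proposition 2. Call an edge *directly open* if it was opened by its own choice. Put

$$L=\Lambda+2,\qquad\lambda=\frac1{4L},\qquad\kappa=4\gamma\le\frac1{5L}.$$

Fix an order on the edges at each vertex, and reverse it according to an independent fair coin. Order the $u$–$v$ paths by comparing them at the vertex where they first diverge.

Fix a path $P=(x_0,\dots,x_n)$ from $u$ to $v$. A *detour* is a path $Q$ from some $x_i$ to some $x_j$ with $j>i$ that uses no edge of $P$ and has no interior vertex on $P$. It is *early* if its first edge precedes $x_ix_{i+1}$ in the order at $x_i$. Define

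$$w_i=\sum_{Q\text{ starting at }x_i}\lambda^{|Q|}p^Q\le\sum_{k\ge1}(\lambda L)^k=\frac13,\qquad w(P)=\sum_iw_i.$$

**Lemma 4.** $\mathbb P(P\text{ is open})\le p^Pe^{w(P)/4}$.

*Proof.* Take a union bound over the set $\mathcal C$ of opened cycles that share an edge with $P$. The edges of $P$ outside these cycles must be directly open. Since $p_e\le1$,

$$\mathbb P(P\text{ is open})\le\sum_{\mathcal C}p^{P\setminus\bigcup\mathcal C}\prod_{C\in\mathcal C}\kappa^{|C|}p^C\le p^P\exp\Big(\sum_{C}\kappa^{|C|}p^{C\setminus P}\Big).$$

The last sum runs over cycles that share an edge with $P$.

Cut such a cycle at its vertices on $P$. At least one of the resulting arcs is a detour $Q$, and the rest of the cycle is a nonempty walk starting at the end of $Q$. Give the edges of $P$ weight one and every other edge weight $p_e$. The weights at each vertex then sum to at most $L$. So the exponent is at most

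$$\frac{\kappa L}{1-\kappa L}\sum_Q\kappa^{|Q|}p^Q\le\frac{w(P)}4.\qquad∎$$

**Lemma 5.** $\mathbb P(\text{no early detour of }P\text{ is directly open})\le e^{-w(P)/4}$.

*Proof.* Condition on the coins, and let $\eta_i$ be the contribution of early detours to $w_i$. Independently mark each early detour $Q$ with probability $\lambda^{|Q|}$. Apply Janson's inequality to the events "$Q$ is marked and directly open". Their probabilities sum to $\sum_i\eta_i$.

Charge each pair of detours that share an edge to the shorter one, say $Q$. A partner $Q'$ of length $k\ge|Q|$ is determined by a shared edge and two walks of total length $k-1$ from its endpoints. There are at most $k$ choices of the edge and $k$ ways to split the length. Giving the edges of $Q$ weight one, we obtain

$$\sum_{Q'}\lambda^{|Q'|}p^{Q'\setminus Q}\le\sum_{k\ge1}k^2\lambda^kL^{k-1}=\frac{80}{27}\lambda<\frac25,$$

because $\lambda\le1/8$. The conditional probability in the lemma is therefore at most $\exp(-\frac35\sum_i\eta_i)$.

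The $\eta_i$ are independent, lie in $[0,\frac13]$, and have means $w_i/2$. On that interval, $e^{-3x/5}\le1-x/2$. Averaging over the coins gives the bound $\prod_i(1-w_i/4)\le e^{-w(P)/4}$. ∎

*Proof of Theorem 2.* If $u\leftrightarrow v$, then the first open path has no directly open early detour.

For a fixed $P$, the event in Lemma 4 depends only on the choices for cycles and for edges of $P$. The event in Lemma 5 depends only on the coins and the choices for the other edges. The two events are independent, so

$$D_{uv}\le\mathbb P(u\leftrightarrow v)\le\sum_Pp^Pe^{w(P)/4}e^{-w(P)/4}=\sum_Pp^P.\qquad∎$$

## D Proof of Theorem 3

For $x\ne y$, let $B_{xy}$ be the sum of $r_C$ over cycles through $x$ and $y$. Such a cycle is an unordered pair of $x$–$y$ paths. Since $4\gamma\le1/2$,

$$B_{xy}\le\tfrac12R_{xy}^2,\qquad\text{where }R=\sum_{k\ge1}(A/2)^k=(2\,\mathrm{Id}-A)^{-1}A.$$

The inverse has norm at most one, so

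$$\sum_{y\ne x}B_{xy}\le\frac12\sum_yA_{xy}^2\le\frac12.\tag{7}$$

For $z\in[0,1]$ and $x\ne y$, put $K_{xy}(z)=zA_{xy}+z^2(1-A_{xy})B_{xy}$. This is less than one. Let $N_{uv}(z)$ be the total $K(z)$-weight of non-backtracking walks from $u$ to $v$ in the complete graph on $V$.

*Step 1: $D_{uv}\le N_{uv}(1)$.* For $u=v$, the empty walk suffices. Otherwise, suppose $u\leftrightarrow v$. Take a shortest chain of vertices from $u$ to $v$ in which consecutive vertices share a directly open edge or an opened cycle. Use the edge whenever it is available.

By minimality, neither vertices nor cycles repeat. The steps thus involve independent choices, and a step from $x$ to $y$ contributes at most $A_{xy}+(1-A_{xy})B_{xy}$. A union bound and Proposition 2 give the claim.

*Step 2: a formula for $N$.* We rederive the weighted Ihara–Bass identity (cf. Watanabe and Fukumizu, 2009). Fix $v$ and take $z$ small. Write $N_x=N_{xv}$, and let $N^{xy}$ count the walks whose first step is $x\to y$. Then $N^{xy}=K_{xy}(N_y-N^{yx})$, so

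$$N^{xy}=\frac{K_{xy}N_y-K_{xy}^2N_x}{1-K_{xy}^2}.$$

Since $N_x=\mathbf 1_{x=v}+\sum_yN^{xy}$, we get $M(z)N(z)=\mathrm{Id}$, where

$$M_{xx}=1+\sum_{y\ne x}\frac{K_{xy}^2}{1-K_{xy}^2},\qquad M_{xy}=-\frac{K_{xy}}{1-K_{xy}^2}.$$

*Step 3: positivity.* The symmetric matrix $M(z)-(\mathrm{Id}-zA)$ has nonpositive off-diagonal entries. By (7), its row sums satisfy

$$\sum_{y\ne x}\Big(zA_{xy}-\frac{K_{xy}}{1+K_{xy}}\Big)\ge z^2\sum_{y\ne x}\Big(\frac{A_{xy}^2}2-B_{xy}\Big)\ge0.$$

It is therefore diagonally dominant and positive semidefinite. Thus $M(z)\succeq(1-\|A\|_{\rm op})\mathrm{Id}$ for all $z\in[0,1]$.

Each entry of $N(z)$ is a power series with nonnegative coefficients. Near zero it agrees with a rational function that has no pole on $[0,1]$. By Pringsheim's theorem, the series converges at $z=1$, and $N(1)=M(1)^{-1}$. The operator norm is monotone on entrywise nonnegative matrices, so Step 1 completes the proof. ∎

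## E Proof of Theorem 4

For $H\subseteq E$ and $S\subseteq V$, let $m(H,S)=\mathbb E[\sigma_u\mid Y_H,\sigma_S]$. Write $H-w$ for $H$ without the edges at $w$. Let $\Psi_S(w)$ be the sum of $c_*^{|P|}p^P$ over paths in $G$ from $w$ to $u$ that avoid $S$. In particular, $\Psi_S(u)=1$.

**Lemma 6.** *If $u,w\notin S$, then for every $H$ and all values of $(\sigma_S,\sigma_w)$,*

$$\mathbb E\Big[\big(m(H,S\cup\{w\})-m(H-w,S)\big)^2\,\Big|\,\sigma_S,\sigma_w\Big]\le\Psi_S(w).$$

*Proof.* We use induction on $|V\setminus S|$. If $w=u$, the difference equals $\sigma_u$ and the claim holds.

Otherwise, put $S'=S\cup\{w\}$. Let $e_i=wx_i$, for $1\le i\le k$, be the edges of $H$ from $w$ to $V\setminus S'$. Let $H_i=(H-w)\cup\{e_1,\dots,e_i\}$. Given $\sigma_{S'}$, the sequence $m(H_i,S')$ is a martingale from $m(H-w,S)$ to $m(H,S')$. Its increments are orthogonal. It therefore suffices to bound the second moment of the $i$th increment by $c_*p_{e_i}\Psi_{S'}(x_i)$.

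Fix $i$, write $e=e_i$, and drop the subscript from $\theta_e,p_e,s_e$. We may assume $p>0$. Condition on $\mathcal G=(Y_{H_{i-1}},\sigma_{S'})$, and put

$$\mu=\mathbb E[\sigma_e\mid\mathcal G],\qquad\pi_\pm=\frac{1\pm\mu}2.$$

The increment vanishes if $|\mu|=1$, so assume $|\mu|<1$. Let $Z_\pm$ be the values, for $\sigma_e=\pm1$, of

$$Z=m(H_{i-1},S'\cup\{x_i\})-m(H_{i-1}-x_i,S').$$

The second term is $\mathcal G$-measurable. By Bayes' rule, the increment equals

$$\frac{Z_+-Z_-}2\cdot\frac{\theta(1-\mu^2)}{1+\theta\mu},$$

and $Y_e$ has conditional density $1+\theta\mu$ relative to $\bar q_e$. Since $(1-\mu^2)/(1+\theta\mu)\le1-\theta\mu$, the conditional second moment of the increment is at most

$$(p-s\mu)\,\pi_+\pi_-(Z_+-Z_-)^2.\tag{8}$$

Set $\beta=(\sqrt2-1)s/p$. Cauchy–Schwarz gives

$$\pi_+\pi_-(Z_+-Z_-)^2\le\frac{1+\beta\mu}{1-\beta^2}\,\mathbb E\big[(1+\beta\sigma_e)Z^2\mid\mathcal G\big].$$

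For every real $x$, we have $(1-x)(1+(\sqrt2-1)x)\le(\sqrt2+1)/2$. Also, $1-\beta^2\ge2(\sqrt2-1)$ because $|s|\le p$. The ratio of these two constants is $c_*$. Taking $x=s\mu/p$ bounds (8) by

$$c_*p\,\mathbb E\big[(1+\beta\sigma_e)Z^2\mid\mathcal G\big].$$

Now average given $\sigma_{S'}$ alone. Under this conditioning, $\sigma_e$ is uniform. For each of its two values, the induction hypothesis bounds the mean of $Z^2$ by $\Psi_{S'}(x_i)$. The weights $1\pm\beta$ are nonnegative and average to one, which gives the required bound. ∎

To finish the proof of Theorem 4, take $H=E$, $S=\emptyset$ and $w=v$. Flipping all spins leaves the law of $Y$ unchanged. Hence $m(E-v,\emptyset)=0$ and $m(E,\{v\})=\sigma_v\,\mathbb E[\sigma_u\sigma_v\mid Y]$. Lemma 6 now gives $D_{uv}\le\Psi_\emptyset(v)$. ∎
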